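# A Sharp Convergence Rate for Label Propagation with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label propagation and its higher-order variants predict the missing labels in a data set by finding the smoothest function on a data-driven graph that fits the observed labels exactly. These methods have been reported to work well even though they also fit any noise in the labels. Existing guarantees, however, require noiseless labels, very few unlabeled points, or a relaxation of the exact fit. We prove upper and lower bounds on their risk for data sampled from a manifold. The bounds cover every dimension, every power of the graph Laplacian, every labeling rate up to one half, and bandwidths down to the connectivity scale. They yield a necessary and sufficient condition for consistency. They also show that exact interpolation of noisy labels attains the minimax rate over Sobolev classes of any order when the power and the bandwidth are suitably chosen.

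## I. Introduction

Graph-based semi-supervised learning starts from $n$ data points, of which $N$ are labeled, and joins nearby points by edges. Label propagation [1] then minimizes $\langle u,L_nu\rangle$, where $L_n$ is the graph Laplacian, among all functions that agree with the labels. Its higher-order version [2] uses a power $L_n^s$ instead. In both cases, every label is fit exactly, including the wrong ones.

In their work on interpolating predictors, Belkin, Hsu, and Mitra [3, Appendix B.2] pointed out that such graph methods empirically do about as well as their regularized counterparts. They analyzed the complete graph, which leaves open whether the overfitting is benign on the geometric graphs used in practice. Results for other interpolators point in both directions. Specially designed singular or spiky kernels can be rate-optimal [4], [5]. On the other hand, minimum-norm interpolation in a Sobolev space, which is the formal continuum limit of the graph method, is inconsistent [6], [7].

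Most of the theory of graph interpolation does not address noise. For a fixed number of labels, the question studied is whether the solution degenerates to a constant [8]–[10]. Calder, Slepčev, and Thorpe [11] allow a growing number of noiseless labels and identify the critical labeling rate when $s=1$. With noisy labels, consistency was proved in [12] for $s=1$ when the unlabeled sample is much smaller than the labeled one. Rates are known for penalized estimators on fully labeled graphs [13], [14], but these estimators do not interpolate.

This paper determines when exact graph interpolation of noisy labels is consistent, and how fast it converges. Our starting point is the analysis of manifold neural networks by Chew, Needell, and Perlmutter [15]. They compare a spectral filter on the graph with the same filter on the manifold, and then propagate the error through compositions of non-amplifying filters. The interpolant is not a spectral filter. However, we show that its bias and variance are controlled by spectral filters, which allows us to use their strategy.

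### A. Notation

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected manifold of dimension $d\ge1$ without boundary. Let $\mu$ be a probability measure on $\mathcal M$ with a smooth positive density. The points $x_1,\dots,x_n$ are i.i.d. from $\mu$, with empirical measure $\mu_n$. We write $P_nf=(f(x_i))_{i\le n}$ and let $H^r$ be the $L^2$ Sobolev space of order $r$ on $\mathcal M$. Balls $B(z,\ell)\subset\mathcal M$ refer to Euclidean distance.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu_n)$ for graph signals and to $L^2(\mu)$ for functions on $\mathcal M$. The Euclidean norm is $|\cdot|$. For a matrix $B$, we let $\|B\|$ and $\|B\|_F$ be the operator and Frobenius norms, $\operatorname{off}B$ the off-diagonal part, and $B_S$ the principal submatrix indexed by $S$.

Positive constants $c,C$ may change from line to line. They depend only on $\mathcal M$, $\mu$, and the quantities $\eta,s,r$ introduced below. We write $a\asymp b$ if $cb\le a\le Cb$.

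## II. Interpolation with Graph Laplacians

Let $\eta\ge0$ be bounded, measurable, supported in $[0,1]$, and bounded away from zero on $[0,1/2]$. Given a bandwidth $\varepsilon$, set $w(x,z)=\varepsilon^{-d-2}\eta(|x-z|/\varepsilon)$ and
$$L_nu(x)=\int w(x,z)\,(u(x)-u(z))\,d\mu_n(z).$$
Thus $L_n=D_n-W_n$, where $[W_n]_{ij}=w(x_i,x_j)/n$ and $D_n$ is the diagonal degree matrix. Replacing $\mu_n$ by $\mu$ defines a bounded, nonnegative, self-adjoint operator $\mathcal L_\varepsilon$ on $L^2(\mu)$.

The pairs $(x_i,y_i)$ are i.i.d. with $|y_i|\le1$ and regression function $f(x)=\mathbb E[y_i\mid x_i=x]$. Only the labels $y_1,\dots,y_N$ are observed.

**Definition 1 (Graph interpolant).** For $s>0$, let $u_n$ minimize $\langle u,L_n^su\rangle$ subject to $u(x_i)=y_i$ for $i\le N$. The estimator $\widehat u$ is $u_n$ truncated to $[-1,1]$.

The minimizer is unique if the graph is connected. Otherwise, we take the one of least norm. Truncation preserves the exact fit. For $s=1$ it has no effect, by the maximum principle, so $\widehat u$ is then ordinary label propagation.

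**Definition 2 (Risk).** The risk of $\widehat u$ is
$$\mathbb E\,\frac1{n-N}\sum_{i>N}\big(\widehat u(x_i)-f(x_i)\big)^2 .$$
We let $\mathcal R_r$ be its supremum over all conditional laws of the labels with $|y_i|\le1$ and $\|f\|_{H^r}\le1$.

Our bounds are expressed in terms of
$$\beta=\frac Nn,\qquad m=n\varepsilon^d,\qquad h=\varepsilon\,\beta^{-1/(2s)}.$$
Here $\beta$ is the labeling rate, $m$ is the order of the number of neighbors of a vertex, and $h$ is an effective smoothing length. For $s=1$ and noiseless labels, the threshold $\beta\asymp\varepsilon^2$ found in [11] corresponds to $h\asymp1$.

A function $F$ on $[0,\infty)$ defines a spectral filter $F(L_n)$, which is called *non-amplifying* if $|F|\le1$. In [15], networks of Lipschitz non-amplifying filters are shown to converge at rate $n^{-2/(d+6)}\sqrt{\log n}$ on signals with a fixed bandlimit. We need filters whose cutoff frequency $h^{-2}$ diverges, applied to signals that are not bandlimited. We therefore prove the following variant.

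We call $(n,N,\varepsilon)$ *admissible* if
$$1\le N\le n/2,\qquad \varepsilon\le c_1,\qquad n\varepsilon^d\ge C_1\log n,$$
where $c_1$ is a sufficiently small constant and $C_1$ is a sufficiently large one.

**Proposition 1.** Let $a>0$ and $Q(\lambda)=h^2\lambda/(1+h^2\lambda)$. For admissible parameters and every $f\in L^2(\mu)$,
$$\mathbb E\,\big\|Q(L_n)^aP_nf-P_nQ(\mathcal L_\varepsilon)^af\big\|^2\le C_a\,\|f\|^2/m ,$$
where $C_a$ may also depend on $a$.

## III. Convergence Rates for Graph Interpolation

Define
$$V=\frac{\psi}{Nh^d},\qquad 
\psi=\begin{cases}1,&d<4s,\\ \log(n/N),&d=4s,\\ (n/N)^{d/(2s)-2},&d>4s.\end{cases}$$
Since $V=\psi\,\beta^{d/(2s)-1}/m$, we have
$$V\le C/m\ \text{ if } s\le d/2,\qquad V\ge 1/m\ \text{ if } s\ge d/2. \tag{1}$$
We can now state the main theorem. All proofs are in the appendices.

**Theorem 1.** Let $s>0$ and $0<r\le2s$. For all admissible $(n,N,\varepsilon)$,
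$$c\min\{1,\;h^{2r}+V\}\ \le\ \mathcal R_r\ \le\ C\min\{1,\;h^{2r}+V+1/m\}.$$
If $r\le1$ or $s\ge d/2$, then the term $1/m$ can be removed, so that
$$\mathcal R_r\asymp\min\{1,\;h^{2r}+V\}.$$
The same holds if $n\le KN$, with constants depending on $K$.

**Corollary 1 (Benign overfitting).** Along any admissible sequence with $n\to\infty$,
$$\mathcal R_r\to0\quad\text{if and only if}\quad h\to0\ \text{ and }\ Nh^d\to\infty .$$
Under these conditions, the risk tends to zero for every fixed conditional law of the labels, with no smoothness assumption. For labels in $\{-1,1\}$, the error rate of $\operatorname{sign}\widehat u$ on the unlabeled points tends to the Bayes error.

No estimator, even one that knows $\mathcal M$ and $\mu$, has worst-case risk below $cN^{-2r/(2r+d)}$ over our class. This is the classical minimax lower bound [16], applied in a chart.

**Corollary 2 (Optimality).** Let $0<r\le2s$, let $N$ be sufficiently large, and choose $\varepsilon$ so that $h=N^{-1/(2r+d)}$. Then $\mathcal R_r\asymp N^{-2r/(2r+d)}$ in each of the following cases:

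1. $s>d/2$, uniformly over all $n\ge2N$;
2. $s>0$ is arbitrary and $2N\le n\le KN$ for a fixed $K$;
3. $d<4s$, $r\le1$, and the parameters are admissible.

If $d\ge4s$ and $N,\,n/N\to\infty$, then no admissible choice of bandwidths attains this rate.

Several features of these results are worth noting.

- The graph bandwidth acts as a regularization parameter. For $h\le1$,
$$V\asymp \frac1N\sum_{k\le\varepsilon^{-d}}\big(1+h^{2s}k^{2s/d}\big)^{-2}.$$
This is the variance one would expect from the low-pass filter $(1+h^{2s}\lambda^s)^{-1}$, restricted to the frequencies that the graph resolves.
- When $s\le d/2$, the noise contributes at most $C/m$ whenever $h\le1$. Consistency then holds exactly when $\beta\gg\varepsilon^{2s}$.
- When $s>d/2$, the bandwidth can also be too small. If $Nh^d$ stays bounded, then the risk stays bounded away from zero, as it does for continuum Sobolev interpolation [6], [7].
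- The mechanism is that the kernel of $L_n^{-s}$ has a spike on its diagonal, which absorbs the noise. For $s=1$, this spike is responsible for the degeneracy of commute distances [17]. Here it plays the role of the spike that is added by design in [5].

## IV. Example: Label Propagation

We illustrate the theorem analytically with $s=1$. For $r=1$ and all admissible parameters,
$$\mathcal R_1\asymp\min\Big\{1,\ \frac{\varepsilon^2}{\beta}+\frac{v_d(\beta)}{n\varepsilon^d}\Big\},$$
where $v_d$ is given in the following table.

| $d$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $v_d(\beta)$ | $\beta^{-1/2}$ | $1$ | $\beta^{1/2}$ | $\beta\log(1/\beta)$ | $\beta$ |

If a fixed fraction of the points is labeled, the original algorithm of [1] attains the optimal rate $N^{-2/(d+2)}$ over $H^1$ in every dimension. With a larger bandwidth, it attains the optimal rate $N^{-4/(d+4)}$ over $H^2$. In contrast, when $d\ge4$ and $n/N\to\infty$, the additional unlabeled data make its worst-case rate strictly worse.

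## V. Conclusions and Future Work

Exact interpolation of noisy labels on a geometric graph is consistent precisely when $N^{-1/d}\ll h\ll1$, and it can be minimax optimal for every order of smoothness.

Our two bounds may differ by the term $1/m$ in one regime, namely when $r>1$, $s<d/2$, and $n/N$ is unbounded. This does not affect either corollary, but we do not know the exact order of the risk there. We have also not treated manifolds with boundary, kernels of unbounded support, or data-driven choices of $\varepsilon$.

## Appendix A. Estimates on the Graph

Write $\mathcal E_s(u)=\langle u,L_n^su\rangle$ and $\mathcal E=\mathcal E_1$. Set
$$\gamma=n\varepsilon^{2s}=Nh^{2s},\qquad A=(\varepsilon^2L_n)^s,$$
so that $u^\top Au=\gamma\,\mathcal E_s(u)$. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L_n$, with $L^2(\mu_n)$-orthonormal eigenvectors $\phi_k$. Let $\Pi_j$ be the projection onto the first $j$ of them.

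Let $\mathcal G$ be the event that
$$c\ell^d\le\mu_n(B(z,\ell))\le C\ell^d\quad\text{for all }z\in\mathcal M,\ \varepsilon/8\le\ell\le1.$$
Chernoff's inequality on a net of mesh $\varepsilon/16$, followed by covering and packing, gives $\mathbb P(\mathcal G)\ge1-n^{-2}$. The constants defining $\mathcal G$ do not depend on $C_1$, so we may enlarge $C_1$ later. All statements about a fixed graph are made on $\mathcal G$.

On this event the degrees satisfy $\deg(x)\asymp\varepsilon^{-2}$. Hence $\|A\|\le C$ and $\|W_n\|_F^2\le C\varepsilon^{-d-4}$. If $|F(a)-F(b)|\le C\varepsilon^2|a-b|$ for all eigenvalues $a$ of $L_n$ and $b$ of $D_n$, then
$$\|F(L_n)-F(D_n)\|_F^2\le C\varepsilon^4\|W_n\|_F^2\le C\varepsilon^{-d}. \tag{2}$$
This standard bound follows by comparing $p^\top(F(L_n)-F(D_n))q=(F(a)-F(b))p^\top q$ with $p^\top(L_n-D_n)q=(a-b)p^\top q$, as $p$ and $q$ run over the two eigenbases.

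The next lemma uses a familiar chaining argument; see [18], [19] for related inequalities.

**Lemma 1.** For $\varepsilon\le\ell\le3+\operatorname{diam}\mathcal M$,
$$\iint_{|x-x'|\le\ell}(u(x)-u(x'))^2\,d\mu_n\,d\mu_n\le C\ell^{d+2}\mathcal E(u).$$
In particular, $\lambda_2\ge c$.

*Proof.* Put $e(x)=\varepsilon^{-d}\int_{B(x,\varepsilon/2)}(u(x)-u)^2d\mu_n$, so that $\int e\,d\mu_n\le C\varepsilon^2\mathcal E(u)$. Let $U(z)$ and $E(z)$ be the $\mu_n$-averages of $u$ and $e$ over $B(z,\varepsilon/8)$. Then $\int E\,d\mathrm{vol}\le C\varepsilon^2\mathcal E(u)$. By Jensen's inequality,
$$(u(x)-U(z))^2\le Ce(x)\quad\text{if }|x-z|\le3\varepsilon/8,$$
and therefore $(U(z)-U(z'))^2\le CE(z)$ if $|z-z'|\le\varepsilon/4$.

If $|z-z'|\le2\ell$, then $z'=\exp_z\xi$ with $|\xi|\le C\ell$. Cutting this geodesic into $J\asymp\ell/\varepsilon$ pieces of length at most $\varepsilon/4$ gives
$$(U(z)-U(z'))^2\le CJ\sum_{j<J}E(\exp_z(j\xi/J)).$$
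On $\{|\xi|\le C\ell\}$, the exponential map has bounded Jacobian and the geodesic flow preserves Liouville measure. Thus
$$\iint_{|z-z'|\le2\ell}(U(z)-U(z'))^2\,dz\,dz'\le CJ^2\ell^d\int E\,d\mathrm{vol}\le C\ell^{d+2}\mathcal E(u).$$
Finally, average the inequality
$$(u(x)-u(x'))^2\le Ce(x)+Ce(x')+3(U(z)-U(z'))^2$$
over $z\in B(x,\varepsilon/8)$ and $z'\in B(x',\varepsilon/8)$, and integrate over $|x-x'|\le\ell$. ∎

For $\varepsilon\le\ell\le1$, the *cells at scale $\ell$* are the Voronoi cells $\Omega_a$ of a maximal $\ell/2$-separated set. They have diameter at most $\ell$, and $\mu_n(\Omega_a)\asymp\ell^d$. Let $u_a$ be the $\mu_n$-average of $u$ on $\Omega_a$, and let $\bar u=\sum_au_a\mathbf 1_{\Omega_a}$. Lemma 1 gives
$$\|u-\bar u\|^2\le C\ell^2\mathcal E(u),\qquad 
\|u\|^2\le C\ell^2\mathcal E(u)+C\ell^{-d}\|u\|_{L^1(\mu_n)}^2. \tag{3}$$

**Lemma 2.** There is $c_0>0$ such that, for every vertex $x$ and $0<\Lambda\le c_0\varepsilon^{-2}$,
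$$\sum_{\lambda_k\le\Lambda}\phi_k(x)^2\le C(1+\Lambda^{d/2}). \tag{4}$$
Consequently, $\lambda_k\ge c\min\{k^{2/d},\varepsilon^{-2}\}$ for $k\ge2$. If $\gamma\ge1$, then also
$$(u(x)-\langle u,1\rangle)^2\le C\,u^\top Au\quad\text{for all }u,x. \tag{5}$$

*Proof.* We use Nash's argument [20]. The function $p_x=w(x,\cdot)/\deg(x)$ is a probability density with respect to $\mu_n$, and so is $e^{-tL_n}p_x$. The quantity $Y(t)=\|e^{-tL_n}p_x\|^2$ is nonincreasing, with $Y(0)\le C\varepsilon^{-d}$. Apply (3) with $\ell=(K/Y)^{1/d}$ for a large constant $K$. This gives $Y'\le-cY^{1+2/d}$ as long as $Y\ge K$, and hence $Y(t)\le C(1+t^{-d/2})$.

Let $\kappa$ be the maximum of $\|u\|_\infty$ over $u\in\operatorname{span}\{\phi_k:\lambda_k\le\Lambda\}$ with $\|u\|=1$. For such $u$ and $t=1/\Lambda$,
$$u(x)=\langle e^{tL_n}u,e^{-tL_n}p_x\rangle+L_nu(x)/\deg(x).$$
Since $L_nu$ lies in the same span, we obtain $\kappa\le C(1+\Lambda^{d/4})+C\varepsilon^2\Lambda\kappa$. For small $c_0$ this proves (4). Averaging (4) over $x$ and using $\lambda_2\ge c$ gives the eigenvalue bound.

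For (5), it suffices by Cauchy–Schwarz to show that $\sum_{k\ge2}\lambda_k^{-s}\phi_k(x)^2\le C\gamma$. Eigenvalues above $c_0\varepsilon^{-2}$ contribute at most $C\varepsilon^{2s}n=C\gamma$. By (4), a dyadic block of the remaining eigenvalues at level $\Lambda$ contributes at most $C\Lambda^{d/2-s}$. These blocks sum to at most $C$ if $s>d/2$, and to at most $C\varepsilon^{2s-d}\log n\le C\gamma$ otherwise. ∎

## Appendix B. Convergence of the Filters

*Proof of Proposition 1.* We first show that, for every $t>0$,
$$\mathbb E\|t(L_n+t)^{-1}P_nf-P_n\,t(\mathcal L_\varepsilon+t)^{-1}f\|^2\le C\|f\|^2/m. \tag{6}$$
As in [21], we measure the sampling error of the Laplacian in a negative norm. Put $g=t(\mathcal L_\varepsilon+t)^{-1}f$ and $I=\langle g,\mathcal L_\varepsilon g\rangle$. Then $I\le t\|f\|^2$ and $\|\mathcal L_\varepsilon g\|\le t\|f\|$. The difference $e$ in (6) satisfies
$$(L_n+t)e=-\zeta,\qquad \zeta=L_nP_ng-P_n\mathcal L_\varepsilon g .$$
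Let $k(x,z)=w(x,z)(g(x)-g(z))$, so that $\iint k^2d\mu\,d\mu\le C\varepsilon^{-d-2}I$. Conditioning on one sample point gives
$$\mathbb E\|\zeta\|^2\le\frac2n\iint k^2\,d\mu\,d\mu\le\frac{CI}{m\varepsilon^2}.$$

Take the cells at scale $\varepsilon$ and define
$$U_{ab}=\iint_{\Omega_a\times\Omega_b}k\;d(\mu_n\otimes\mu_n-\mu\otimes\mu),\qquad 
U_a=\int_{\Omega_a}\mathcal L_\varepsilon g\;d(\mu_n-\mu).$$
By the antisymmetry of $k$, the terms involving only $\mu$ cancel in the identity
$$\langle e,\zeta\rangle=\langle e-\bar e,\zeta\rangle+\tfrac12\sum_{a,b}(e_a-e_b)U_{ab}-\sum_ae_aU_a .$$
Only cells within distance $\varepsilon$ of each other enter the double sum. Over these pairs, Lemma 1 gives $\sum(e_a-e_b)^2\le C\varepsilon^{2-d}\mathcal E(e)$. Also, $\sum e_a^2\le C\varepsilon^{-d}\|e\|^2$. Together with (3), this shows that on $\mathcal G$,
$$|\langle e,\zeta\rangle|\le Z_1\mathcal E(e)^{1/2}+Z_2\|e\|,$$
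where
$$Z_1^2=C\varepsilon^2\|\zeta\|^2+C\varepsilon^{2-d}\sum U_{ab}^2,\qquad Z_2^2=C\varepsilon^{-d}\sum U_a^2 .$$

We have $\mathbb E\sum U_a^2\le\|\mathcal L_\varepsilon g\|^2/n$. The kernel $k$ vanishes on the diagonal, and $\mu(\Omega_a)\le C\varepsilon^d$. The variance formula for $U$-statistics and Cauchy–Schwarz therefore give
$$\mathbb EU_{ab}^2\le C\Big(\frac{\varepsilon^d}n+\frac1{n^2}\Big)\iint_{\Omega_a\times\Omega_b}k^2\,d\mu\,d\mu .$$
Hence $\mathbb EZ_1^2\le Ct\|f\|^2/m$ and $\mathbb EZ_2^2\le Ct^2\|f\|^2/m$. Since $\mathcal E(e)+t\|e\|^2=-\langle e,\zeta\rangle$, we get $\|e\|^2\le Z_1^2/t+Z_2^2/t^2$ on $\mathcal G$.

Off $\mathcal G$, we use $\|e\|\le\|P_nf\|+\|P_ng\|$. The Chernoff argument gives $\mathbb P(\mathcal G^c\mid x_i)\le n^{-2}$ as well, since fixing one point changes each count by at most one. The contribution of $\mathcal G^c$ is thus at most $4n^{-2}\|f\|^2$. This proves (6), which contains the case $a=1$.

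For $0<a<1$, Euler's integral gives
$$Q(\lambda)^a=\int_0^1\frac{h^2\lambda}{h^2\lambda+t}\,d\nu(t),$$
where $\nu$ is the $\mathrm{Beta}(a,1-a)$ law. The claim then follows from (6) and Minkowski's inequality.

For $a>1$, the filter $Q^a$ is a product of finitely many of these non-amplifying filters, and we use the recursion from [15]. With $f'=F_2(\mathcal L_\varepsilon)f$, the error of $F_1F_2$ on $f$ is at most
$$\|F_2(L_n)P_nf-P_nf'\|+\|F_1(L_n)P_nf'-P_nF_1(\mathcal L_\varepsilon)f'\|,$$
and $\|f'\|\le\|f\|$. Induction completes the proof. ∎

**Lemma 3.** If $0<r\le2a$, then
$$\mathbb E\|Q(L_n)^aP_nf\|^2\le C_a(h^{2r}+1/m)\|f\|_{H^r}^2 .$$
If $r\le1$, the term $1/m$ can be omitted.

*Proof.* By the Morse lemma with parameters, there are local parametrizations $v\mapsto\Phi(x,v)$ of $\mathcal M$, smooth in $x$ on each patch of a finite cover, with $|\Phi(x,v)-x|=|v|$. Thus
$$\mathcal L_\varepsilon f(x)=\varepsilon^{-2}\int_{\mathbb R^d}\eta(|v|)\,G(x,\varepsilon v)\,dv,$$
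where $G(x,v)=(f(x)-f(\Phi(x,v)))J(x,v)$ and $J$ is smooth. We have $G(x,0)=0$, and the term linear in $v$ integrates to zero. Therefore
$$\mathcal L_\varepsilon f(x)=\int\eta(|v|)\int_0^1(1-t)\,\partial_v^2G(x,t\varepsilon v)[v,v]\,dt\,dv .$$
For small $v$, the maps $x\mapsto\Phi(x,v)$ are diffeomorphisms onto their images, with uniform bounds. Minkowski's inequality gives $\|\mathcal L_\varepsilon f\|_{H^j}\le C_j\|f\|_{H^{j+2}}$ for all integers $j\ge0$. Iterating this bound and applying the Löwner–Heinz inequality yields
$$\langle f,\mathcal L_\varepsilon^rf\rangle\le C\|f\|_{H^r}^2 .$$
Since $Q(\lambda)^{2a}\le(h^2\lambda)^r$, the first claim follows from Proposition 1.

For the second claim, view $P_n$ as an isometry from $L^2(\mu)$ into the space of random graph signals with squared norm $\mathbb E\|\cdot\|^2$. Then $P_n^*L_nP_n=(1-1/n)\mathcal L_\varepsilon$. For $r\le1$, Jensen's operator inequality [22] gives $P_n^*L_n^rP_n\preceq(P_n^*L_nP_n)^r\preceq\mathcal L_\varepsilon^r$. The same two estimates now give the claim. ∎

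## Appendix C. Proof of the Upper Bound

By symmetry, the risk is the mean squared error at $x=x_{N+1}$. Let $S=\{x_1,\dots,x_{N+1}\}$. Given the unordered point cloud, $S$ is a uniformly random subset of size $N+1$, and $x$ is uniform in $S$. We write $\mathbb E_S$ and $\mathbb P_S$ for this conditional law.

Let $T$ be the Schur complement of $A$ onto $S$, so that
$$v^\top Tv=\min\{u^\top Au:\ u_S=v\}.$$
Then $0\preceq T\preceq CI$, and the kernel of $T$ consists of the constants. Minimizing over the coordinate $v_x$ gives the leave-one-out formula of kriging [23]:
$$u_n(x)=\sum_{z\in S\setminus x}\omega_zy_z,\qquad \omega_z=-T_{xz}/T_{xx}.$$
In particular, $\sum_z\omega_z=1$, and every graph signal $g$ satisfies
$$g(x)-\sum_z\omega_zg(z)=(Tg_S)_x/T_{xx}. \tag{7}$$

Suppose that $A'\succeq A$ is positive definite, and let $T'=((A'^{-1})_S)^{-1}$ be its Schur complement. Then
$$T'\succeq T,\qquad \operatorname{rank}(T'-T)\le\operatorname{rank}(A'-A). \tag{8}$$
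Indeed, $v^\top T'v=v^\top Tv$ whenever the $A$-minimal extension of $v$ lies in the kernel of $A'-A$.

**Lemma 4 (Variance).** If $N^{-1/d}\le h\le1$, then
$$\mathbb E_S\sum_{z\in S\setminus x}T_{xz}^2\le CV,\qquad \mathbb P_S(T_{xx}<c)\le CV .$$

*Proof.* Let $F(\lambda)=(\varepsilon^2\max\{\lambda,c_0h^{-2}\})^{-s}$. Set $A'=F(L_n)^{-1}$ and $B=F(L_n)_S$, so that $B\succeq cI$ and $T'=B^{-1}$. By (4) and (8), the bounded matrix $T'-T$ has rank at most $Ch^{-d}$. Moreover,
$$B^{-1}-(\operatorname{diag}B)^{-1}=-B^{-1}(\operatorname{off}B)(\operatorname{diag}B)^{-1}.$$
A given pair of distinct vertices lies in $S$ with probability at most $4\beta^2$. Therefore
$$\mathbb E_S\|T-(\operatorname{diag}B)^{-1}\|_F^2\le Ch^{-d}+C\beta^2\|\operatorname{off}F(L_n)\|_F^2. \tag{9}$$

We split $F=F_1+F_2$ into a bandlimited filter and a Lipschitz filter, with $F_2(\lambda)=\max\{\varepsilon^2\lambda,c_0\}^{-s}$. By (2), $\|\operatorname{off}F_2(L_n)\|_F^2\le C\varepsilon^{-d}$.

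Let $\mathcal D=\{2^j\varepsilon:\ j\ge0,\ 2^j\varepsilon\le h\}$. For $p=1,2$,
$$0\le F_1(\lambda)^p\le C\sum_{\ell\in\mathcal D}(\ell/\varepsilon)^{2sp}\,\mathbf 1\{\lambda\le c_0\ell^{-2}\}.$$
Taking $p=2$ and using (4), we find that the right side of (9) is at most a constant times
$$\beta^2\sum_{\ell\in\mathcal D}\ell^{-d}(\ell/\varepsilon)^{4s}=\sum_{\ell\in\mathcal D}\ell^{-d}(\ell/h)^{4s}\asymp\psi h^{-d}=NV. \tag{10}$$
Taking $p=1$ gives, for every $z\in S$,
$$B_{zz}\le C+\frac Cn\sum_{\ell\in\mathcal D}\ell^{-d}(\ell/\varepsilon)^{2s}\le C+\frac{C\log n}m+\frac C{Nh^d}\le C .$$
Thus $T$ is within expected squared Frobenius distance $CNV$ of a diagonal matrix whose entries are bounded below. Since $x$ is uniform in $S$, both claims follow, the second by Markov's inequality. ∎

Define a seminorm on graph signals by
$$b(g)^2=\mathbb E_S(Tg_S)_x^2=\frac{\mathbb E_S|Tg_S|^2}{N+1}.$$

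**Lemma 5 (Bias).** We have $b(g)\le C\|g\|$ and $b(g)^2\le Ch^{2s}\mathcal E_s(g)$. If $\gamma\ge1$, then also $b(g)\le Ch^{2s}\|L_n^sg\|$.

*Proof.* The first bound follows from $\|T\|\le C$. The second follows from $|Tg_S|^2\le Cg_S^\top Tg_S\le C\gamma\mathcal E_s(g)$.

For the third, put $q=L_n^sg$ and use the Hilbert norm $\|u\|_*^2=u^\top Au+\langle u,1\rangle^2$. By (5), point evaluations have dual norm at most $C$. The random functional
$$\Theta(u)=\frac1{N+1}\sum_{z\in S}q(z)u(z)-\langle q,u\rangle$$
is a centered sample mean, drawn without replacement, in the dual space. Hence $\mathbb E_S\|\Theta\|_*^2\le C\|q\|^2/(N+1)$.

Let $v\in\mathbb R^S$ be a unit vector and let $u$ be its minimal extension. Then $u^\top Au\le C$ and $|u|\le1$ on $S$, so (5) gives $\|u\|_*\le C$. The vector $Au$ equals $Tv$ on $S$ and vanishes elsewhere. Thus
$$v^\top Tg_S=u^\top Ag=\gamma\langle u,q\rangle\le\gamma\Big(\frac{|q_S|}{N+1}+C\|\Theta\|_*\Big).$$
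Taking the supremum over $v$ gives $\mathbb E_S|Tg_S|^2\le C\gamma^2\|q\|^2/(N+1)$. Since $\gamma=Nh^{2s}$, this is the claim. ∎

*Proof of the upper bound in Theorem 1.* The risk is always at most $4$, so we may assume $N^{-1/d}\le h\le1$. We bound the loss by $4$ on $\mathcal G^c$ and on $\{T_{xx}<c\}$. Elsewhere, we use the fact that truncation can only decrease the error. Given the points, the label noises are independent, centered, and of variance at most one. Hence (7) and Lemma 4 give
$$\text{risk}\le CV+C\,\mathbb E\big[\mathbf 1_{\mathcal G}\,b(P_nf)^2\big]. \tag{11}$$

Splitting a signal at the frequency $h^{-2}$ and applying Lemma 5 shows that $b(g)\le C\|Q(L_n)^ag\|$. This holds with $a=s/2$ in all cases, and with $a=s$ if $\gamma\ge1$.

If $r\le s$ or $\gamma\ge1$, Lemma 3 bounds the last term of (11) by $C(h^{2r}+1/m)$. If $r>s$ and $\gamma<1$, we apply Lemma 3 with smoothness $s$ and note that $h^{2s}=\gamma/N\le CV$. In both cases, the term $1/m$ is absent if $r\le1$. It is at most $V$ if $s\ge d/2$, by (1). It is at most $C_KV$ if $n\le KN$. ∎

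## Appendix D. Proof of the Lower Bound

For independent random signs $\sigma_i$ and any vector $a$, the Paley–Zygmund inequality gives
$$\mathbb E\min\Big\{1,\Big(\sum_i a_i\sigma_i\Big)^2\Big\}\ge c\min\{1,|a|^2\}. \tag{12}$$
Taking the labels to be independent random signs, so that $f=0$, shows that $\mathcal R_r\ge c\,\mathbb E[\mathbf 1_{\mathcal G}\min\{1,|\omega|^2\}]$. The lower bound in Theorem 1 therefore follows from the next two lemmas.

**Lemma 6.** If $h\le1$, then $\mathbb E_S\min\{1,|\omega|^2\}\ge c\min\{1,V\}$.

*Proof.* **Step 1: the bound with $1/(Nh^d)$ in place of $V$.** Let $\ell=K\max\{h,N^{-1/d}\}$ for a large constant $K$. If $\ell>1$, it suffices to note that $|\omega|^2\ge1/N$, because $\sum\omega_z=1$.

Otherwise, take the cells at scale $\ell$ and put $\chi_a=(1-\operatorname{dist}(\cdot,\Omega_a)/\ell)_+$. Then $\|\chi_a\|^2\le C\ell^d$ and $\mathcal E(\chi_a)\le C\ell^{d-2}$. Let $g_a$ be the projection of $\chi_a$ onto the eigenvectors with $\lambda_k\le C_2\ell^{-2}$. For a large constant $C_2$, independent of $K$,
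$$\sum_a\|g_a-\chi_a\|^2\le\tfrac1{20},\qquad\|g_a\|^2\le C\ell^d,\qquad\mathcal E_s(g_a)\le C\ell^{d-2s}.$$
Let $g=g_a$ for the cell containing $x$. By Markov's inequality, each of the events
$$g(x)\ge\tfrac12,\qquad \sum_{z\in S\setminus x}g(z)^2\le CN\ell^d$$
has probability at least $4/5$. We claim that, for large $K$,
$$\mathbb P_S\big(|(Tg_S)_x|/T_{xx}\le\tfrac14\big)\ge\tfrac35. \tag{13}$$
Given this claim, all three events hold with probability at least $1/5$. On their intersection, (7) gives $\sum\omega_zg(z)\ge1/4$, and hence $|\omega|^2\ge c/(N\ell^d)$, as required.

To prove (13), first suppose that $V\le c_2$ for a small constant $c_2$. Then $\ell=Kh$, and Lemma 4 gives $T_{xx}\ge c$ with probability at least $4/5$. By Lemma 5,
$$\mathbb E_S(Tg_S)_x^2\le\sum_ab(g_a)^2\le CK^{-2s}.$$
Markov's inequality yields (13).

Now suppose that $V>c_2$. For large $C_1$, (1) forces $s>d/2$. Then $h\le CN^{-1/d}$ and $\gamma\le CN^{1-2s/d}$. Apply (8) to $A'=A+\tau\Pi_j$ with $j=\lceil N/40\rceil$, noting that $N\ge K^d\ge40$. For $t>0$, Jensen's inequality gives
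$$\tfrac12\#\{z\in S:T_{zz}<t\}\le\operatorname{tr}(I+T/t)^{-1}\le j+t\operatorname{tr}(A'^{-1})_S .$$
Take expectations, let $\tau\to\infty$, and use Lemma 2 to obtain
$$\mathbb P_S(T_{xx}<t)\le\frac1{10}+\frac{2t}\gamma\sum_{k>j}\lambda_k^{-s}\le\frac1{10}+\frac{Ct}\gamma N^{1-2s/d}.$$
So $T_{xx}\ge c\gamma N^{2s/d-1}$ with probability at least $4/5$. On this event, Cauchy–Schwarz gives
$$\frac{(Tg_S)_x^2}{T_{xx}^2}\le\frac{\gamma\,\mathcal E_s(g)}{T_{xx}}\le C(N\ell^d)^{1-2s/d}\le CK^{d-2s}.$$
This again yields (13).

**Step 2: the factor $\psi$.** By Step 1, we may assume that $d\ge4s$ and that $n/N$ exceeds a large constant. Then $N\ge\gamma\ge m\ge2$. By (5), every signal $u$ that vanishes at some vertex satisfies $\|u\|_\infty^2\le C_3u^\top Au$. In particular, $T_{xx}\ge c$ and $|\omega|\le C$. It is therefore enough to show that $\mathbb E_S|\omega|^2\ge cV$.

Let $z=x_N$ and $S_0=S\setminus\{x,z\}$. Let $U$ be the complement of $S_0$, and put $\Gamma=(A_U)^{-1}$. The diagonal entries of $\Gamma$ are at most $C_3$. The interpolant of the data $1$ at $z$ and $0$ on $S_0$ is $\Gamma_{\cdot z}/\Gamma_{zz}$, so $\omega_z=\Gamma_{xz}/\Gamma_{zz}$. Given $S_0$, the pair $(x,z)$ is uniform among pairs of distinct vertices of $U$. By symmetry and Weyl's inequality,
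$$\mathbb E_S|\omega|^2\ge\frac{cN}{n^2}\,\mathbb E_S\|\operatorname{off}\Gamma\|_F^2\ge\frac{cN}{n^2}\,\mathbb E_S\sum_i(\lambda_i(\Gamma)-C_3)_+^2 . \tag{14}$$

Fix $\ell\in\mathcal D$. Tent functions of radius $\ell$ with $4\ell$-separated centers have Rayleigh quotients at most $C\ell^{-2}$, and no edges join their supports. Hence $\lambda_k\le C\ell^{-2}$ for some $k\ge c\ell^{-d}$.

Since $\mathbb E_S\operatorname{tr}(\Pi_k)_{S_0}\le\beta k$, this trace is at most $2\beta k$ with probability at least $1/2$. In that case, the range of $\Pi_k$ has a subspace of dimension at least $k/2$ on which $|g_{S_0}|^2\le4\beta|g|^2$. For $g$ in this subspace, $u=g\mathbf 1_U$ satisfies $|u|^2\ge|g|^2/2$ and
$$u^\top Au\le2g^\top Ag+C|g_{S_0}|^2\le C(\varepsilon/\ell)^{2s}|g|^2,$$
where we used $\beta=(\varepsilon/h)^{2s}\le(\varepsilon/\ell)^{2s}$.

Thus, with probability at least $1/2$, the matrix $\Gamma$ has at least $c\ell^{-d}$ eigenvalues that are at least $t_\ell=c(\ell/\varepsilon)^{2s}$. The numbers $t_\ell$ form a geometric sequence, so
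$$(\lambda-C_3)_+^2\ge c\sum_{\ell\in\mathcal D:\ t_\ell\ge2C_3}t_\ell^2\,\mathbf 1\{\lambda\ge t_\ell\}.$$
The restriction $t_\ell\ge2C_3$ removes a bounded number of scales. It does not remove all of them, because $n/N$ is large. It therefore changes the sum in (10) by at most a constant factor. Substituting into (14) gives $\mathbb E_S|\omega|^2\ge cNn^{-2}\beta^{-2}\,NV=cV$. ∎

**Lemma 7.** We have $\mathcal R_r\ge c\min\{1,h\}^{2r}$.

*Proof.* Let $h_1=\min\{1,h\}$, $j=\lceil Jh_1^{-d}\rceil$, and $\ell=h_1/K$, for constants $J,K\ge1$ chosen below. Note that $j/n\le2J/m$, so $j<n$ once $C_1$ is large.

Take smooth bumps $0\le\chi_a\le1$ with disjoint supports in balls of radius $\ell$. We may arrange that $\sum_a\|\chi_a\|_{L^2(\mu)}^2\ge c_3$ and that $\|\sum\sigma_a\chi_a\|_{H^r}\le C\ell^{-r}$ for all signs $\sigma_a$. We use noiseless labels from $f=c\ell^r\sum\sigma_a\chi_a$, with $c$ small enough that $\|f\|_{H^r}\le1$ and $|f|\le1/2$. Then $|\widehat u-f|\ge\min\{|u_n-f|,1/2\}$.

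Let $X$ be the matrix with columns $P_n\chi_a$, and let $Y$ be the matrix whose columns are the corresponding untruncated interpolants. Denote their rows by $X_i$ and $Y_i$. Averaging over the signs and using (12), we get
$$\mathcal R_r\ge c\ell^{2r}\,\mathbb E[\mathbf 1_{\mathcal G}\,\delta],\qquad\delta=\frac1n\sum_{i>N}\min\{1,|X_i-Y_i|^2\}.$$
We will show that the unlabeled rows of $Y$ are close to a low-rank matrix, whereas those of $X$ are not.

Comparing each interpolant with the extension of its labels by zero gives $\operatorname{tr}(Y^\top AY)\le CN$. By Lemma 2,
$$\|(I-\Pi_j)Y\|_F^2\le CN\max\{1,(j\varepsilon^d)^{-2s/d}\}.$$
Let $Z=I-(\varepsilon^2D_n)^{-s}A$, so that $\|Z\|\le C$. The degrees are of order $\varepsilon^{-2}$, so (2) applies to $F(\lambda)=(\varepsilon^2\lambda)^s$ and gives $\|Z\|_F^2\le C\varepsilon^{-d}$. Hence $Z=Z'+Z''$, where $\operatorname{rank}Z'\le j$ and $\|Z''\|^2\le C\min\{1,(j\varepsilon^d)^{-1}\}$.

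On the unlabeled rows we have $AY=0$, and therefore
$$Y=ZY=\underbrace{Z\Pi_jY+Z'(I-\Pi_j)Y}_{Y'}+\underbrace{Z''(I-\Pi_j)Y}_{Y''}.$$
Here $\operatorname{rank}Y'\le2j$. Define $\vartheta(p)=p^{-2s/d}$ for $p\le1$ and $\vartheta(p)=1/p$ for $p\ge1$. With $p_0=(\varepsilon/h_1)^d\le1$, we have $\beta\le1/\vartheta(p_0)$ and $j\varepsilon^d\ge Jp_0$. Thus
$$\|Y''\|_F^2/n\le C\beta\,\vartheta(j\varepsilon^d)\le CJ^{-\min\{1,2s/d\}}.$$

From now on, restrict all matrices to the unlabeled rows. Obtain $\widetilde Y$ from $Y'$ by setting to zero the rows with $|X_i-Y_i|>1$. Since $|X_i|\le1$,
$$\|X-\widetilde Y\|_F^2\le2n\delta+2\|Y''\|_F^2 .$$
The columns of $X$ are orthogonal. Call their squared norms $\alpha_a$. Since $\operatorname{rank}\widetilde Y\le2j$, the Eckart–Young theorem and Cauchy–Schwarz give
$$\|X-\widetilde Y\|_F^2\ge\sum_a\alpha_a-\Big(2j\sum_a\alpha_a^2\Big)^{1/2}.$$
Now $\sum\alpha_a\le n$, $\mathbb E\sum\alpha_a\ge c_3n/2$, and $\mathbb E\sum\alpha_a^2\le Cn^2(\ell^d+1/n)$. Combining these estimates,
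$$2\,\mathbb E[\mathbf 1_{\mathcal G}\,\delta]\ge\frac{c_3}2-n^{-2}-C\Big(\frac J{K^d}+\frac Jm\Big)^{1/2}-CJ^{-\min\{1,2s/d\}}.$$
Choose $J$ large, and then $K$ and $C_1$ large. The right side is then at least $c_3/4$. ∎

## Appendix E. Proofs of the Corollaries

*Proof of Corollary 1.* Admissibility gives $m\to\infty$. By Theorem 1, $\mathcal R_r\to0$ if and only if $h\to0$ and $V\to0$. If $s>d/2$, then $V=1/(Nh^d)$. If $s\le d/2$, then both $V\le C/m\to0$ and $Nh^d\ge m\to\infty$ hold automatically. This proves the equivalence.

Inequality (11) holds for every conditional law of the labels. For any smooth $f_0$, Lemma 5 gives
$$b(P_nf)\le b(P_nf_0)+C\|P_n(f-f_0)\|.$$
By Lemmas 3 and 5, the upper limit of the risk is therefore at most $C\|f-f_0\|^2$, which can be made arbitrarily small. For binary labels, the excess classification error is at most $\mathbb E|\widehat u(x)-f(x)|$, which also tends to zero. ∎

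*Proof of Corollary 2.* With the stated choice of $h$,
$$m=N^{2r/(2r+d)}(n/N)^{1-d/(2s)}.$$
In cases 1 and 2, this is at least a constant times a positive power of $n$, so the parameters are admissible for large $N$. In all three cases, $\psi\asymp1$ and the term $1/m$ can be removed. Theorem 1 then gives the rate.

For the last statement, minimizing the lower bound of Theorem 1 over $h$ gives
$$\mathcal R_r\ge c\min\{1,(\psi/N)^{2r/(2r+d)}\}.$$
If $d\ge4s$ and $N,\,n/N\to\infty$, then $\psi\to\infty$, and this bound is of strictly larger order than $N^{-2r/(2r+d)}$. ∎
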